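# Additive Corrections to Expectation Propagation Need Nearly Linear Order in Worst-Case Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbative corrections to Expectation Propagation (EP) are sums of terms that each involve a few likelihood sites. We show how far corrections of this form can go for fully factorized EP in probit Gaussian process classification, with $N$ observations and a worst-case kernel matrix. If each term involves at most $N^{1-\epsilon}$ sites, then, whatever the terms are, the error in the log partition function can be of order $N$, and the error in a predictive probability can be close to $1/2$. Terms with $N$ sites can be exact, so the exponent is optimal. The bound is unconditional. It holds although the posterior is log-concave and all eigenvalues of the EP correlation matrix lie strictly between zero and two. Our examples use prior variances of order up to $N$. Nonlinear resummation also fails at every order $o((N/\log^2N)^{1/3})$: we construct two models whose expansions agree exactly to that order, but whose partition functions differ by an exponential factor.

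## 1. Introduction

Expectation Propagation (EP) (Opper and Winther, 2000; Minka, 2001) replaces each non-Gaussian likelihood term of a model by a Gaussian one, chosen by matching moments. For Gaussian process (GP) classification it is often very accurate (Kuss and Rasmussen, 2005). Opper, Paquet and Winther (2013) expanded the remaining error in the higher cumulants that moment matching discards, following a related expansion by Paquet, Winther and Opper (2009). For Ising models they proved that the series for the ratio of the true to the approximate partition function converges under an eigenvalue condition. They closed by asking whether higher orders are more reliable, and how the terms should be ordered.

This paper answers these questions in the worst case over kernel matrices. We allow the terms of a correction to be arbitrary functions, restricted only in the number of sites whose covariance each may use. With $N$ sites, and at most $N^{1-\epsilon}$ in each term, every such sum leaves an error linear in $N$ in the log partition function of some classification model. No ordering or reweighting of the terms avoids this.

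The known limitations are of a different kind. Cunningham, Hennig and Lacoste-Julien (2011) and Opper et al. (2013) give numerical examples in which redundant factors make EP inaccurate, while Dehaene and Barthelmé (2015, 2018) bound its error from above for large data sets in fixed dimension. Neither line of work rules out a better correction. Midha et al. (2026) show that a sufficient condition for the convergence of cluster corrections to belief propagation fails at critical points. For Ising models, computational hardness gives conditional lower bounds (Jain, Koehler and Risteski, 2019). That route is closed here, since log-concave functions can be integrated in randomized polynomial time (Lovász and Vempala, 2006).

Our argument is closest in spirit to the limits on truncated inclusion–exclusion found by Linial and Nisan (1990). Its main external ingredient is a theorem of Sherstov (2022) on approximating Boolean formulas by polynomials. The new step is to make the error of EP compute such a formula.

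### 1.1 Overview

Section 2 fixes the model, and Section 3 defines corrections and states the two lower bounds. Section 4 constructs a model from a prescribed EP solution. In Section 5 this construction is used to encode a logical program in the error of EP, with the OR function as a running example. Section 6 supplies programs that defeat corrections of nearly linear order, and Section 7 treats nonlinear resummation. The probit moment calculations are in Appendix A.

## 2. Expectation Propagation for Gaussian Process Classification

Let $K$ be a positive definite kernel matrix and $\Phi$ the standard normal distribution function. After absorbing the class labels into the signs of the latent variables, the posterior is

$$
p(x)=\frac1Z\prod_{n=1}^N\Phi(x_n)\,\mathcal N(x;0,K).
$$

A test variable $x_*$ is jointly Gaussian with $x$ under the prior. Its predictive probability $p_*$ is the posterior mean of $\Phi(x_*)$.

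Fully factorized EP replaces $\Phi(x_n)$ by the exponential $g_n(x_n)$ of a quadratic, giving

$$
q(x)=\frac1{Z_q}\prod_n g_n(x_n)\,\mathcal N(x;0,K)=\mathcal N(x;\mu,\Sigma).
$$

The *cavity* distribution of site $n$ is proportional to $q(x_n)/g_n(x_n)$, and its *tilted* distribution is $q_n(x_n)=q(x_n)\Phi(x_n)/(Z_ng_n(x_n))$. At a fixed point, $q_n(x_n)$ and $q(x_n)$ have the same mean and variance for every $n$. The EP estimate and its exact correction factor are

$$
Z_{\rm EP}=Z_q\prod_nZ_n,\qquad R=Z/Z_{\rm EP}.
$$

An *instance* consists of a model, a test variable, and a fixed point with proper cavities. Its *site data* are the $N$ cavity distributions, together with the mean and variance of $x_*$ under $q$. They determine $\mu$, the diagonal of $\Sigma$, and all cumulants of every $q_n$.

We call an instance *admissible* if the eigenvalues of the correlation matrix $C_{mn}=\Sigma_{mn}/\sqrt{\Sigma_{mm}\Sigma_{nn}}$ lie in $(0,2)$. This is the convergence condition that Opper et al. (2013, Section 6) obtained for Ising models.

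## 3. Corrections to EP

### 3.1 Corrections of Order $k$

With $c_{ln}$ the $l$-th cumulant of $q_n$, the second order correction of Opper et al. (2013) is

$$
\log R\approx\frac12\sum_{m\ne n}\sum_{l\ge3}\frac{c_{lm}c_{ln}}{l!}\left(\frac{\Sigma_{mn}}{\Sigma_{mm}\Sigma_{nn}}\right)^l .
$$

Each summand uses the covariance of only two sites. We keep this feature and nothing else. A *correction of order $k$* is a sum

$$
T=\sum_{S\subseteq\{1,\dots,N\},\ |S|\le k}\phi_S(\Sigma_{S*}),
\tag{1}
$$

where $\Sigma_{S*}$ is the covariance matrix of $(x_n)_{n\in S}$ and $x_*$ under $q$. The real functions $\phi_S$ are arbitrary. They may depend on $N$, on $S$ and on all the site data, and they need not be efficiently computable.

Equation (1) includes the following, for both $R$ and $\log R$:

- the cumulant expansion to order $k$, with any selection of cumulants;
- the expansion sorted by total cumulant order, up to total order $3k$;
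- the expansion in $\varepsilon_n=q_n/q-1$ of Paquet et al. (2009), to order $k$.

It also includes every fixed reweighting of their terms. It does not include methods that run EP again on a modified model, or that renormalize a corrected density, as in Cseke and Heskes (2011).

A correction is *symmetric* if it is a sum, over ordered tuples of at most $k$ distinct sites, of a function of their cavities and of $\Sigma_{S*}$ that does not otherwise depend on their indices. Each order of the three expansions above is symmetric.

### 3.2 Lower Bounds

In both theorems, $c>0$ is an absolute constant and the instances have prior variances $K_{nn}=O(N)$.

**Theorem 1.** *Let $0<\epsilon<1/4$, let $N\ge N_0(\epsilon)$, and let $T$ be any correction of order $k\le N^{1-\epsilon}$. Each of the following holds on some admissible instance with $N$ sites:*

*(a) $|\log R-T|\ge cN$;*

*(b) either $T\le0$ or $|\log R-\log T|\ge cN$;*

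*(c) $|p_*-T|\ge\frac12-\epsilon$.*

The site data and the full covariance determine the model, so each of $\log R$, $R$ and $p_*$ is itself a correction of order $N$. The exponent in Theorem 1 is therefore optimal.

Padé approximants and ratios of truncated series are not of the form (1). The next theorem covers them, over a shorter range of orders.

**Theorem 2.** *Let $k=o((N/\log^2N)^{1/3})$. For all large $N$ there are two admissible instances with the same site data, on which every symmetric correction of order $k$ takes the same value. Their values of $\log Z_{\rm EP}$ differ by $o(1)$, their values of $\log R$ differ by at least $2cN$, and their predictive probabilities tend to $1$ and $0$ respectively.*

Hence any function of the site data and the first $k$ orders misestimates $\log R$ by at least $cN$ on one of the two instances.

The proofs follow this outline:

1. On a model with three sites, EP misplaces the posterior mean. In a product of order $N$ copies, the true mean is at a distance of order $\sqrt N$ from the EP mean, measured in EP standard deviations.
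2. A site whose decision boundary is $\log N$ standard deviations from the EP mean has almost no effect on EP. It can still exclude most of the true posterior.
3. We add many such sites. Together they exclude the true mean exactly when a given program derives its goal.
4. We choose a program whose output cannot be approximated by a sum of functions of few input bits.

## 4. Models with a Prescribed Fixed Point

### 4.1 Site Types

A *type* is a pair $(z,\theta)\in\mathbb R\times(0,1)$. Put $\beta=\mathcal N(z;0,1)/\Phi(z)$ and $\kappa=\beta(z+\beta)\in(0,1)$, and define

$$
v=\frac{\theta(1-\theta\kappa)}{1-\theta},\qquad
u=\frac{z+\theta\beta}{\sqrt{\theta(1-\theta\kappa)}},\qquad
\tau=\theta\kappa,\qquad
\nu=\frac{\theta(\beta+z\kappa)}{\sqrt{\theta(1-\theta\kappa)}} .
\tag{2}
$$

Write $\hat g(X)=\exp(\nu X-\tau X^2/2)$. Appendix A.1 checks that $\mathcal N(X;u,1)/\hat g(X)$ is proportional to a Gaussian density, and that, after normalization,

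$$
\mathcal N(X;u,1)\,\Phi(\sqrt v\,X)/\hat g(X)\quad\text{has mean }u\text{ and variance }1.
\tag{3}
$$

### 4.2 From an Approximation to a Model

Give each site a type and a unit vector $a_n$ in a Euclidean space. Suppose that

$$
m=\sum_n\nu_na_n\ \text{ satisfies }\ a_n^Tm=u_n\ \text{ for all }n,
\qquad
A=I-\sum_n\tau_na_na_n^T\succ0 .
\tag{4}
$$

Let $a_*$ be any vector. Draw $\xi\sim\mathcal N(0,A^{-1})$ and independent standard normals $\zeta_n,\zeta_*$, and set

$$
X_n=a_n^T\xi,\qquad x_n=\sqrt{2v_n}\,X_n+\zeta_n,\qquad x_*=\sqrt2\,a_*^T\xi+\zeta_* .
$$

This defines a classification model with $K\succeq I$. Since $\mathbb E_\zeta\Phi(\sqrt2\,s+\zeta)=\Phi(s)$, we have

$$
Z=\mathbb E_\xi\prod_n\Phi(\sqrt{v_n}X_n),
\tag{5}
$$

and $p_*$ is the posterior mean of $\Phi(a_*^T\xi)$.

**Lemma 3.** *This model has an EP fixed point under which $\xi\sim\mathcal N(m,I)$ and*

$$
Z_{\rm EP}=(\det A)^{1/2}e^{|m|^2/2}\prod_n\omega_n,\qquad
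C_{nn'}=\rho_n\rho_{n'}\,a_n^Ta_{n'}\ \ (n\ne n'),\qquad
\Sigma_{n*}=\rho_n'\,a_n^Ta_* .
$$

*The cavity of site $n$ and the numbers $\omega_n,\rho_n,\rho_n'$ depend only on its type, and $\rho_n^2\le2v_n/(2v_n+1)$.*

*Proof.* Consider one type. Draw $X$ from the Gaussian proportional to $\mathcal N(X;u,1)/\hat g(X)$, and put $x=\sqrt{2v}X+\zeta$. Choose $g(x)$ so that weighting by $g(x)$ and weighting by $\Phi(x)$ give the same total mass, and the same mean and variance of $x$. A probit term reduces the variance, so the precision $\tilde\tau$ of $g$ is positive.

Given $x$, the variable $X$ is Gaussian with affine mean and constant variance. The two weightings therefore also give the same mean and variance of $X$, which are $u$ and $1$ by (3). The function $\mathbb E_\zeta\, g(\sqrt{2v}X+\zeta)$ is the exponential of a quadratic, so it must equal $\omega\hat g(X)$ for a constant $\omega$.

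Use these terms $g_n$ in the full model. Integrating out the $\zeta_n$ leaves

$$
\mathcal N(\xi;0,A^{-1})\prod_n\omega_n\hat g_n(X_n)
=(\det A)^{1/2}e^{|m|^2/2}\Big(\prod_n\omega_n\Big)\mathcal N(\xi;m,I).
$$

Thus $X_n\sim\mathcal N(u_n,1)$ under $q$. Removing $g_n$ gives $(X_n,x_n)$ the law used in the first paragraph, so the moments match and $Z_n=1$.

Finally, under $q$ and given $\xi$, the $x_n$ are independent with variances $1/(1+\tilde\tau_n)$. Their means are affine in $X_n$ with slopes $\rho_n'=\sqrt{2v_n}/(1+\tilde\tau_n)$. This gives the stated covariances, with $\rho_n^2=2v_n/(2v_n+1+\tilde\tau_n)$. ∎

### 4.3 A Block on Which EP Misplaces the Mean

A *block* has two coordinates and three sites. Two sites point along the first coordinate and have $z=1$ and $\theta=1/(\beta+2\kappa)\approx0.9725$. The third points along the second coordinate and has type $(0,\frac12)$. Denote the quantities of these two types by subscripts $1$ and $2$.

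Appendix A.2 shows that (4) holds with $m=(u_1,u_2)$ and $A\succeq I/4$. It also shows that the true posterior $P$ of the two coordinates is a product measure with mean

$$
(u_1',u_2),\qquad 0<u_1'<u_1,\quad u_2>0 .
\tag{6}
$$

Let $H_0$ and $H_1$ be the components of $\xi$ along the unit vectors proportional to $(u_1,u_2)$ and $(-u_2,u_1)$. By (6), their means $\bar h_0,\bar h_1$ under $P$ are both positive.

The variable $H_1$ has full support and all exponential moments. There is therefore a $\lambda>0$ such that $H_1$ has mean zero under $\tilde P\propto e^{-\lambda H_1}P$. Then

$$
\frac{dP}{d\tilde P}=e^{\lambda H_1-\Gamma},\qquad \Gamma=\mathrm{KL}(\tilde P\,\|\,P)>0 .
\tag{7}
$$

The mean of $\tilde P$ is a multiple of $(u_1,u_2)$. The multiple is positive, because the tilt increases the mean of the first coordinate. So $H_0$ has a positive mean $\tilde h_0$ under $\tilde P$. All these numbers are absolute constants.

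### 4.4 Sites That EP Almost Ignores

Call a quantity *negligible* if it tends to zero faster than every power of $1/N$. The *strong* type is $(z,\theta)=(\log N,N/(N+1))$. From now on $u,v,\tau,\nu$ without subscripts refer to it. By (2), $u\sim\log N$ and $v\sim N$, while $\tau$ and $\nu$ are positive and negligible.

For large $N$ there is also a *weak* type with

$$
u^-=-u,\qquad\nu^-=\nu,\qquad v^-\text{ and }\tau^-\text{ negligible};
\tag{8}
$$

see Appendix A.3. A *pair in direction $a$* consists of a strong site with vector $a$ and a weak site with vector $-a$. The pair contributes zero to $m$ and a negligible amount to $A$. Both of its sites meet the condition $a_n^Tm=u_n$ in (4) when $a^Tm=u$.

## 5. Encoding a Program in the Correction

### 5.1 Programs

A *program* has $V$ atoms, one of which is the *goal*, and a list of $L$ rules. A rule $p\leftarrow p_1,\dots,p_s$, on distinct atoms, derives its head $p$ once all atoms $p_1,\dots,p_s$ of its body are derived. The body may be empty. Each position in the list holds either a fixed rule, or one of two rules selected by a single bit of an input $b$.

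Let $f(b)=1$ if the goal is derivable and $f(b)=0$ otherwise. Let $d$ bound the number of positions at which any one atom can occur, so that $L\le dV$. Let $\ell\ge1$ be such that, whenever $f(b)=1$, the goal has a derivation tree with at most $\ell$ rule applications, counted with repetition. We consider sequences of programs, indexed by $N$, that satisfy

$$
\text{the bodies have bounded size},\qquad dV\ell^2\log^2N=o(N).
\tag{9}
$$

**Proposition 4.** *Assume (9), and put $c_0=\Gamma/3$. For large $N$ there is an admissible instance for each input $b$, with $N$ sites and $K_{nn}=O(N)$, such that:*

*(i) The site data do not depend on $b$, and $\log Z_{\rm EP}$ varies with $b$ by $o(1)$.*

*(ii) As a function of $b$, every correction of order $k$ is a sum of functions of at most $k$ bits.*

*(iii) For a number $E_N$ independent of $b$, and uniformly in $b$,*

$$
\log R=E_N-c_0Nf(b)+o(N),\qquad p_*=1-f(b)+o(1).
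$$

The proof occupies Sections 5.2–5.7. We may assume that $3$ divides $N$. Otherwise we append one or two independent sites, on which EP is exact.

#### 5.1.1 OR Example

Take two atoms, the goal and a dummy. Position $i$ derives the goal from an empty body if $b_i=1$, and derives the dummy if $b_i=0$. Then $f$ is the OR function, $V=2$, $\ell=1$, and $d$ is the number of bits.

### 5.2 The Construction

Take $J=N/3-2(L+1)$ blocks on separate coordinates. By (9), $J\sim N/3$. Define orthonormal vectors $e_0,e_1$ by

$$
h_i=e_i^T\xi=J^{-1/2}\sum_{\text{blocks}}H_i\qquad(i=0,1).
$$

The EP mean of the blocks is $m=|m|e_0$, where $|m|^2=J(u_1^2+u_2^2)$.

Using (9), choose $\Lambda>0$ with

$$
V=o(\Lambda^2),\qquad \Lambda^2d\ell^2\log^2N=o(N).
\tag{10}
$$

Add one coordinate for each atom $p$, with unit vector $w_p$, and put $\delta_p=e_1/\Lambda-w_p$. If position $j$ holds the rule $p\leftarrow p_1,\dots,p_s$ on input $b$, define

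$$
\psi_j=\delta_{p_1}+\dots+\delta_{p_s}-\delta_p\qquad(1\le j\le L).
$$

Also put $\psi_0=-w_{\rm goal}$. The inequalities $\psi_j^T\xi\ge0$ are the usual linear encoding of Horn clauses (Dobkin, Lipton and Reiss, 1979), with $h_1/\Lambda$ as the value "true".

Let $\Psi$ be the matrix with columns $\psi_j$. On the atom coordinates its entries are $0$ or $\pm1$, with at most $d+1$ nonzero entries in a row and $O(1)$ in a column. Its component along $e_1$ has squared norm $O(L/\Lambda^2)=o(d)$. Hence $\|\Psi\|^2=O(d)$. Fix $\gamma=\gamma_0/\sqrt d$, with the constant $\gamma_0>0$ small enough that $\gamma^2\|\Psi\|^2\le1/100$ for every $b$.

For each $j=0,\dots,L$, add a new plane containing three unit vectors $s_{j1},s_{j2},s_{j3}$ with sum zero. These planes serve to keep the eigenvalues of $C$ below two. Put $\eta=u/|m|=O(\log N/\sqrt N)$, and add a pair in each of the directions

$$
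a_{ji}=\gamma\psi_j+\eta e_0+\sqrt{1-\gamma^2|\psi_j|^2-\eta^2}\;s_{ji},\qquad i=1,2,3.
\tag{11}
$$

There are now $N$ sites, and the dimension of $\xi$ is at most $N$.

The three summands in (11) are orthogonal. Thus $a_{ji}$ is a unit vector and $a_{ji}^Tm=u$. Let $A_0\succeq I/4$ be the matrix in (4) formed from the block sites alone. The pairs leave $m$ unchanged, and $\|A-A_0\|$ is negligible. So (4) holds, $K_{nn}=O(N)$, and $\det A/\det A_0\to1$. We apply Lemma 3 with

$$
a_*=e_1-\frac{\bar h_1}{2\bar h_0}\,e_0 .
$$

The types, $m$ and $a_*$ do not depend on $b$, which proves (i). Each site vector depends on at most one bit, so $\Sigma_{S*}$ depends on at most $|S|$ bits. This proves (ii).

### 5.3 The Eigenvalue Condition

The matrix $C$ is positive definite because $\Sigma$ is. To bound it from above, split $C-I$ according to block, strong and weak sites.

On the block sites, $C-I$ has norm $\rho_1^2$, a constant less than one. On the strong sites, the three summands of (11) show that the Gram matrix has norm at most

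$$
3\gamma^2\|\Psi\|^2+3(L+1)\eta^2+\tfrac32\le1.53+o(1).
$$

This part of $C-I$ therefore has largest eigenvalue at most $0.53+o(1)$.

The projections of the strong vectors onto the block coordinates have total squared length

$$
3\sum_j\big(\eta^2+\gamma^2(\psi_j^Te_1)^2\big)=o(1).
$$

The matrix of block vectors has norm $\sqrt2$, so the part of $C$ between block and strong sites has norm $o(1)$. Off-diagonal entries involving a weak site are negligible, by Lemma 3 and (8).

The largest eigenvalue of $C$ is thus at most $1+\max(\rho_1^2,0.53)+o(1)<2$, and the instance is admissible.

### 5.4 Exact Expression for the Correction

Let $P_0$ be the product of $P$ on each block and the standard Gaussian on the remaining coordinates. With $X_{ji}=a_{ji}^T\xi$, the posterior of $\xi$ is proportional to $WP_0$, where

$$
W(\xi)=\prod_{j,i}\Phi(\sqrt v\,X_{ji})\,\Phi(-\sqrt{v^-}X_{ji})\,e^{(\tau+\tau^-)X_{ji}^2/2}.
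$$

If $Z_0$ is the partition function of one block, then (5) gives

$$
Z=(\det A/\det A_0)^{1/2}Z_0^J\,\mathbb E_{P_0}W .
$$

The factor $\det A$ cancels against the one in Lemma 3. Hence

$$
\log R=E_N+\log\mathbb E_{P_0}W,
\tag{12}
$$

with $E_N$ independent of $b$.

We first discard large $\xi$. For large $N$ we have $W\le e^{|\xi|^2/N^2}$, and the density of $P_0$ is at most $Z_0^{-J}\mathcal N(\xi;0,A_0^{-1})$. Since $A_0\succeq I/4$, a Gaussian tail bound shows that, for every sufficiently large constant $M$,

$$
\mathbb E_{P_0}\big[W;\ |\xi|^2>MN\big]\le e^{-(\Gamma+1)N}.
\tag{13}
$$

On $|\xi|^2\le MN$, the product of the exponential factors in $W$ is at most $2$.

Next define a comparison measure $P^\circ$, with mean $\xi^\circ$. Its blocks are independent, with law $P$ if $f(b)=0$ and $\tilde P$ if $f(b)=1$. The mean $h_1^\circ$ of $h_1$ is then $\bar h_1\sqrt J$ or $0$, respectively. The other coordinates are independent Gaussians of variance one. The coordinate of a derivable atom has mean $h_1^\circ/\Lambda$, and all the rest have mean zero. By (7) and (10),

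$$
\mathrm{KL}(P^\circ\|P_0)=f(b)J\Gamma+O(VN/\Lambda^2)=f(b)J\Gamma+o(N).
\tag{14}
$$

The coordinates of $P^\circ$ are independent, and each is a translate of one of five fixed strongly log-concave laws. Consequently $a^T(\xi-\xi^\circ)$ is sub-Gaussian with variance proxy $O(|a|^2)$ for every vector $a$.

### 5.5 Lower Bound on the Average

We claim that $\psi_j^T\xi^\circ\ge0$ for all $j$. The number $\delta_p^T\xi^\circ$ is zero if $p$ is derivable, and is $h_1^\circ/\Lambda\ge0$ otherwise. If the head of a rule is not derivable, then some atom of its body is not derivable either. This proves the claim for $j\ge1$. Also $\psi_0^T\xi^\circ=0$, because either the goal is not derivable or $h_1^\circ=0$.

By (11), the mean of $X_{ji}$ under $P^\circ$ is therefore at least $\eta\sqrt J\min(\bar h_0,\tilde h_0)$, which is of order $\log N$. Consider the event

$$
\mathcal E=\{|\xi|^2\le MN\text{ and all }X_{ji}\ge0\}.
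$$

For large $M$, the sub-Gaussian tails, a union bound, and Chebyshev's inequality for $|\xi-\xi^\circ|^2$ give $P^\circ(\mathcal E)\to1$. On $\mathcal E$ we have $W\ge8^{-3(L+1)}=e^{-o(N)}$. The data processing inequality gives

$$
\mathrm{KL}(P^\circ\|P_0)\ge P^\circ(\mathcal E)\log\frac1{P_0(\mathcal E)}-\log2 .
$$

Together with (14), this yields

$$
\mathbb E_{P_0}W\ge e^{-f(b)J\Gamma-o(N)}.
\tag{15}
$$

### 5.6 Upper Bound on the Average

Fix $\alpha>0$. We show that, for large $N$ and every event $\mathcal A$ determined by the block coordinates,

$$
\mathbb E_{P_0}[W;\mathcal A]\le2e^{-f(b)J\Gamma+\lambda\alpha J}P^\circ(\mathcal A)+2e^{-(\Gamma+1)N}.
\tag{16}
$$

If $f(b)=0$, this follows from (13), since $P_0(\mathcal A)=P^\circ(\mathcal A)$.

Suppose that $f(b)=1$. Sum $\psi_j$ over the rule applications of a derivation tree of size at most $\ell$. The sum telescopes to $-\delta_{\rm goal}$, and adding $\psi_0$ gives $-e_1/\Lambda$. Let $\ell'\le\ell+1$ be the number of vectors summed. The average of the corresponding $3\ell'$ values $X_{ji}$ is

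$$
-\frac{\gamma h_1}{\Lambda\ell'}+\eta h_0 ,
$$

because the vectors $s_{ji}$ cancel.

Assume $|\xi|^2\le MN$ and $h_1>\alpha\sqrt J$. The second term is then $O(\log N)$. By (10), the first term divided by $\log N$ tends to $-\infty$. Some $X_{ji}$ is therefore below $-\log N$, and

$$
W\le2\Phi(-\sqrt v\log N)\le e^{-(\Gamma+1)N}.
$$

On the event $h_1\le\alpha\sqrt J$, Equation (7) bounds the density of $P^{\otimes J}$ with respect to $\tilde P^{\otimes J}$ by $e^{\lambda\alpha J-J\Gamma}$. These two bounds and (13) prove (16).

Take $\mathcal A$ to be the whole space. As $\alpha$ is arbitrary, (15) and (16) give $\log\mathbb E_{P_0}W=-f(b)J\Gamma+o(N)$. With (12), this is the formula for $\log R$ in (iii).

### 5.7 The Predictive Probability

Under $P^\circ$, the mean of $a_*^T\xi$ is

$$
\frac{\bar h_1}{2}\sqrt J\quad\text{if }f(b)=0,\qquad
-\frac{\bar h_1\tilde h_0}{2\bar h_0}\sqrt J\quad\text{if }f(b)=1 .
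$$

Let $\mathcal A$ be the event that $a_*^T\xi$ differs from this mean by more than half its absolute value. Then $P^\circ(\mathcal A)\le e^{-c'J}$ for a constant $c'>0$.

Divide (16) by (15), taking $\alpha<c'/\lambda$. The posterior probability of $\mathcal A$ tends to zero. Outside $\mathcal A$ we have $\Phi(a_*^T\xi)=1-f(b)+o(1)$. All estimates were uniform in $b$, so Proposition 4 is proved. ∎

### 5.8 OR Example Continued

We can now prove Theorem 1(b), with $c=c_0/4$. The OR program on $k+1$ bits satisfies (9). Each term of $T$ omits at least one bit, so

$$
\sum_b(-1)^{b_1+\dots+b_{k+1}}T(b)=0 .
$$

Suppose that $T>0$ and $|\log R-\log T|<cN$ on every input. Then

$$
e^{E_N-cN-o(N)}\le T(0)\le\sum_{b\ne0}T(b)\le2^{k+1}e^{E_N-c_0N+cN+o(N)},
$$

which is impossible for large $N$. ∎

This argument exploits the exponential range of $R$, and it does not apply to $\log R$. The OR of $n$ bits can be approximated to any fixed accuracy by polynomials of degree $O(\sqrt n)$, so parts (a) and (c) require a harder program.

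## 6. Programs That Defeat Corrections of Nearly Linear Order

We use the following result. A DNF formula of width $w$ is an OR of terms, each an AND of at most $w$ literals.

**Theorem 5** (Sherstov, 2022, Theorem 1.1). *For every $\delta>0$ there is a $w$ such that, for all large $B$, some DNF formula $F$ of width $w$ on $B$ variables cannot be approximated within $1/3$ on $\{0,1\}^B$ by any real polynomial of degree at most $B^{1-\delta}$.*

Such a formula has short derivations, but it may have of order $B^w$ terms, and each term would cost sites. We therefore keep $B$ constant and compose the formula with itself. Bun, Kothari and Thaler (2019) used self-composition in a similar way to reduce circuit size. Here the derivations must also stay short. We argue with indistinguishable distributions, following Bogdanov et al. (2016).

**Lemma 6.** *For $0<\epsilon<1/4$ there are programs satisfying (9) with the following property for large $N$. Two distributions $\pi_0,\pi_1$ on inputs have the same marginal on every set of at most $N^{1-\epsilon}$ bits, and $\pi_\sigma(f\ne\sigma)\le\epsilon/2$ for $\sigma=0,1$.*

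*Proof.* Take $F$ from Theorem 5 with $\delta=\epsilon/2$ and with $B$ a large constant. Put $D=\lfloor B^{1-\epsilon/2}\rfloor$.

By linear programming duality, there is a function $\chi$ on $\{0,1\}^B$ that is orthogonal to all polynomials of degree at most $D$, with $\sum|\chi|=1$ and $\sum\chi F>1/3$. Twice its positive and negative parts are probability distributions $\chi_1$ and $\chi_0$. They agree on every set of $D$ bits, and $\chi_\sigma(F\ne\sigma)<1/3$.

*The distributions.* Put $r=\lceil50\log(30B)\rceil$. Encode a bit $\sigma$ by two groups, numbered $0$ and $1$, each of $r$ strings of length $B$. Draw all strings independently, from $\chi_1$ in group $\sigma$ and from $\chi_0$ in the other group. The joint law of any $D$ of the resulting $2rB$ bits does not depend on $\sigma$.

Encode each new bit independently in the same way, and continue to form a tree of height $t$. Let $\pi_\sigma$ be the law of the leaves when the root is $\sigma$.

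The law of any set of fewer than $(D+1)^t$ leaves does not depend on $\sigma$. Indeed, at most $D$ children of the root have $(D+1)^{t-1}$ or more of these leaves below them, and the joint law of those children does not depend on $\sigma$. By induction, the chosen leaves below any other child have a law independent of that child's value. The subtrees are independent given the children, and the claim follows.

*The program.* There is an atom $(o,\sigma)$ for each node $o$ and each $\sigma\in\{0,1\}$. The goal is $(\text{root},1)$. For leaf $i$, the input selects the rule that derives $(i,b_i)$ from an empty body.

For an internal node $o$, include one rule with head $(o,\sigma)$ for each way of choosing $\lfloor r/2\rfloor+1$ strings in its group $\sigma$, and one term of $F$ for each chosen string. The body consists of the atoms (child, value) that the literals of these terms require. Bodies have size at most $rw$, and

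$$
d=O(1),\qquad V\le4(2rB)^t,\qquad\ell\le2(rw)^t .
$$

*The error probability.* Call a node $o$ *faithful* if $(o,\sigma)$ is derivable exactly when $\sigma$ is its encoded value. We show by induction that, given its value, a node is unfaithful with probability at most $1/(15B)$. Leaves are always faithful.

At an internal node, call a string drawn from $\chi_\sigma$ *bad* if $F\ne\sigma$ on it, or if one of its $B$ nodes is unfaithful. The strings are bad independently, each with probability at most $1/3+1/15=2/5$. If fewer than half of the strings in each group are bad, the node is faithful. By Hoeffding's inequality, this fails with probability at most $2e^{-r/50}\le1/(15B)$. For large $B$, the error probability at the root is at most $\epsilon/2$.

*The height.* Put $Q=2r^3w^2B$, so that $dV\ell^2=O(Q^t)$. Let $t$ be the largest integer with $Q^t\le N/\log^3N$. Then (9) holds, and

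$$
(D+1)^t\ge N^{(1-\epsilon/2)\log B/\log Q-o(1)} .
$$

Since $w$ is fixed and $r=O(\log B)$, the ratio $\log B/\log Q$ tends to one as $B$ grows. For a large enough constant $B$, the right side exceeds $N^{1-\epsilon}$ for all large $N$. ∎

### 6.1 Proof of Theorem 1(a) and (c)

Apply Proposition 4 to the programs of Lemma 6. A sum $U(b)$ of functions of at most $N^{1-\epsilon}$ bits has the same mean under $\pi_0$ and $\pi_1$. The means of $f$ differ by at least $1-\epsilon$. Hence

$$
\max_b|U(b)-f(b)|\ge(1-\epsilon)/2 .
$$

Taking $U=(E_N-T)/(c_0N)$ gives, for large $N$,

$$
\max_b|\log R-T|\ge(\tfrac12-\epsilon)c_0N\ge cN .
\tag{17}
$$

Taking $U=1-T$ gives $\max_b|p_*-T|\ge\frac12-\epsilon$. ∎

The constant in (17) is essentially exact on this family. By Proposition 4, the fixed number $E_N-c_0N/2$ approximates $\log R$ within $(\frac12+o(1))c_0N$ on every input. Thus the best correction of order $N^{1-\epsilon}$ reduces the worst-case error of a constant shift by a fraction of at most $2\epsilon+o(1)$.

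## 7. Nonlinear Resummation

To prove Theorem 2 we use two parallel chains whose ends may be exchanged. Moving such a twist to a place that is not observed is a familiar device in graph isomorphism (Cai, Fürer and Immerman, 1992).

Take a goal and atoms $(i,\sigma)$ for $0\le i\le k+1$ and $\sigma\in\{0,1\}$. There is one input bit $b$. The rules are

$$
(0,0)\leftarrow\ ,\qquad
(i,\sigma)\leftarrow(i-1,\sigma)\quad(1\le i\le k+1),\qquad
\text{goal}\leftarrow(k+1,1-b).
$$

Then $f(b)=b$, $d=O(1)$, and $V,\ell=O(k+1)$, so (9) holds. Proposition 4 gives every assertion of Theorem 2 except the equality of symmetric corrections.

Say that the sites of the two rules with heads $(i,0)$ and $(i,1)$ form *level* $i$, for $1\le i\le k+1$. A tuple of at most $k$ sites misses some level. Let $i$ be the first level that it misses.

Consider the orthogonal map that exchanges $w_{(j,0)}$ with $w_{(j,1)}$ for every $j\ge i$, and exchanges the planes of the two rules at each level $j>i$, matching their three unit vectors in order. By (11), it acts as follows:

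- At each level above $i$, it exchanges the site vectors of the two rules.
- It sends the site vectors of the last rule for $b=0$ to those for $b=1$.
- It fixes $a_*$ and all other site vectors outside level $i$.

Replace each site of the tuple that lies in a level above $i$ by its counterpart in the other chain. This preserves the set of occupied levels, so it defines an involution on tuples. It also preserves types. By Lemma 3, the matrix $\Sigma_{S*}$ of the original tuple for $b=0$ equals that of the new tuple for $b=1$. The summands of a symmetric correction on the two instances are therefore the same up to a permutation. ∎

## 8. Future Directions

We have shown that sums of local terms need nearly linear order to correct EP on every GP classification model. The result is asymptotic and concerns the worst case. The constant $c$ is small and the kernels are designed for the purpose, so it is consistent with the good performance of low-order corrections on real data.

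Three restrictions of the construction suggest further questions. It needs some prior variances of order $N$, and we do not know whether Theorem 1 holds with bounded variances. It needs an error in the EP mean, so it does not apply to symmetric models such as the Gaussian process in a box of Opper et al. (2013). Finally, its labels are chosen rather than drawn from the model, which leaves their question about average-case performance unaddressed.

It would also be interesting to know whether the exponent $1/3$ in Theorem 2 can be raised towards one.

## Appendix A. Probit Moment Calculations

### A.1 Moment Matching for a Type

The function $\mathcal N(X;u,1)/\hat g(X)$ has precision $1-\theta\kappa>0$ and linear coefficient $u-\nu=z\sqrt{(1-\theta\kappa)/\theta}$. In the variable $Y=\sqrt vX$, it is proportional to a Gaussian with variance $s^2=\theta/(1-\theta)$ and mean $z\sqrt{1+s^2}$.

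By the standard probit formulas (Rasmussen and Williams, 2006, Chapter 3), multiplication by $\Phi(Y)$ gives the mean and variance

$$
z\sqrt{1+s^2}+\frac{s^2\beta}{\sqrt{1+s^2}}=\frac{z+\theta\beta}{\sqrt{1-\theta}}=u\sqrt v,
\qquad
s^2-\frac{s^4\kappa}{1+s^2}=v .
$$

This proves (3).

### A.2 The Block

For the type $(0,\frac12)$ we have $u_2=\nu_2>0$ and $1-\tau_2=1-1/\pi$. On the second coordinate, the density in (3) is the true posterior. Its mean is therefore $u_2$.

For the first type, $\theta(\beta+2\kappa)=1$ gives $1+\theta\beta=2\theta(\beta+\kappa)$, which says that $u_1=2\nu_1$. The prior precision of the first coordinate is $A_1=1-2\theta\kappa=\theta\beta$. At $z=1$,

$$
\beta\approx0.28760,\quad\kappa\approx0.37031,\quad\theta\approx0.97255,\quad
A_1\approx0.27970,\quad v_1\approx22.67,\quad u_1\approx1.6222 .
$$

The true posterior of this coordinate is proportional to $\Phi(\sqrt{v_1}X)^2\mathcal N(X;0,1/A_1)$. Put $\varrho=v_1/(v_1+A_1)$. The normalizer is the bivariate orthant probability

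$$
Z'=\frac14+\frac{\arcsin\varrho}{2\pi}.
$$

Gaussian integration by parts, together with $\Phi(s)+\Phi(-s)=1$, gives the posterior mean

$$
u_1'=\frac1{Z'}\sqrt{\frac{\varrho}{2\pi A_1}} .
$$

Coarse bounds now suffice. Since $v_1/A_1>60$, we have $Z'>0.47$. Since $A_1>0.279$ and $\varrho<1$, it follows that $0<u_1'<1.61<1.62<u_1$. This proves (6).

### A.3 The Weak Type

By (2), the map

$$
(z,\theta)\longmapsto(u\nu,\nu^2)=\left(\frac{(z+\theta\beta)(\beta+z\kappa)}{1-\theta\kappa},\ \frac{\theta(\beta+z\kappa)^2}{1-\theta\kappa}\right)
$$

extends smoothly to a neighbourhood of $(0,0)$ and fixes that point. Its Jacobian there is triangular, with diagonal entries $\sqrt{2/\pi}$ and $2/\pi$. It therefore has a smooth local inverse.

Now let $u,\nu$ be the values of the strong type. The point $(-u\nu,\nu^2)$ is negligible, so it has a negligible preimage $(z^-,\theta^-)$. The second coordinate of the map forces $\theta^->0$, so this preimage is a type. Near the origin $\beta+z\kappa>0$, which gives $\nu^->0$. Hence $\nu^-=\nu$ and $u^-=-u$. Both $v^-$ and $\tau^-$ are $O(\theta^-)$, which proves (8).

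## References

A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

M. Bun, R. Kothari and J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. In *SODA*, 2019.

J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

B. Cseke and T. Heskes. Approximate marginals in latent Gaussian models. *Journal of Machine Learning Research*, 12, 2011.

J. P. Cunningham, P. Hennig and S. Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.

G. Dehaene and S. Barthelmé. Bounding errors of expectation-propagation. In *NIPS*, 2015.

G. Dehaene and S. Barthelmé. Expectation propagation in the large data limit. *Journal of the Royal Statistical Society B*, 80, 2018.

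D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

M. Kuss and C. E. Rasmussen. Assessing approximate inference for binary Gaussian process classification. *Journal of Machine Learning Research*, 6, 2005.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin. Belief propagation and tensor network expansions for many-body quantum systems: rigorous results and fundamental limits. arXiv:2604.03228, 2026.

T. P. Minka. Expectation propagation for approximate Bayesian inference. In *UAI*, 2001.

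M. Opper, U. Paquet and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *Journal of Machine Learning Research*, 14, 2013.

M. Opper and O. Winther. Gaussian processes for classification: mean-field algorithms. *Neural Computation*, 12, 2000.

U. Paquet, O. Winther and M. Opper. Perturbation corrections in approximate inference: mixture modelling applications. *Journal of Machine Learning Research*, 10, 2009.

C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

A. A. Sherstov. The approximate degree of DNF and CNF formulas. In *STOC*, 2022. Full version arXiv:2209.01584.
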